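# On the Hashability of Correlation Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize the correlation coefficients that admit a locality-sensitive hash, for variables whose marginals lie in any fixed countable set. On joint laws whose density with respect to the product of the marginals is bounded above and away from zero, every such coefficient is exactly the collision probability of a scheme that uses only randomly sampled rows and Gaussian random projections. Under a mild regularity condition, this holds on all joint laws. We also show that a regular rank coefficient can be estimated from constant-size sketches if and only if it is weakly continuous.

*Keywords:* Locality-sensitive hashing, Dependence measure, Triangle inequality, Sketching

## 1 Introduction

Correlation coefficients are often used to cluster the variables of a large table, or to search for those most related to a given one. These tasks are much easier when the coefficient has a *locality-sensitive hash* (LSH): a random labeling under which two variables receive the same label with probability equal to their coefficient.

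Two constructions are in common use. The first samples rows. Labeling a binary variable by the first sampled row in which it equals 1 gives the Jaccard coefficient; this is MinHash (Broder, 1997). Labeling a continuous variable by the order of its values in two sampled rows gives $(1+\tau)/2$, where $\tau$ is Kendall's coefficient. The second construction, SimHash, takes the sign of a Gaussian random projection and gives a function of the cosine similarity (Charikar, 2002).

Charikar (2002) observed that if $\kappa$ has an LSH, then $1-\kappa$ satisfies the triangle inequality. Chierichetti et al. (2025) recently showed that this inequality fails for the coefficient
$$\xi(X,Y)=\frac{\int \operatorname{Var}\big[\Pr[Y\ge t\mid X]\big]\,dF_Y(t)}{\int \operatorname{Var}\big[\mathbf 1_{\{Y\ge t\}}\big]\,dF_Y(t)} \tag{1}$$
of Dette et al. (2013) and Chatterjee (2021), and for its usual symmetrizations. The triangle inequality, however, can only exclude coefficients. In this paper we ask which coefficients do have an LSH, and whether any of them needs a third construction.

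Fix a finite or countable set $\mathcal M=\{\mu_1,\mu_2,\dots\}$ of distributions on $\mathbb R$, none of them a point mass. By a *law* we mean a distribution $C$ on $\mathbb R^2$ whose marginals $\mu,\nu$ lie in $\mathcal M$. A *coefficient* is an arbitrary function $\kappa$ from laws to $[-1,1]$, and we write $\kappa(X,Y)=\kappa(C)$ when $(X,Y)\sim C$. Taking $\mathcal M=\{U(0,1)\}$ gives the *rank coefficients*, that is, the functions of the copula. Taking Bernoulli distributions with rational parameters gives set similarities such as Jaccard's.

A *family* is a finite list $X_1,\dots,X_p$ of jointly distributed variables with marginals in $\mathcal M$. We call $\kappa$ *hashable* if every family has a random map $h:[p]\to\mathbb N$ with
$$\Pr[h(i)=h(j)]=\kappa(X_i,X_j)\qquad\text{for all } i\ne j.$$
We call $\kappa$ *sketchable* if for every $\epsilon>0$ there is an $s$ such that every family has a random pair of maps $h:[p]\to[s]$ and $\psi:[s]^2\to[-1,1]$ with
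$$\mathrm E\,\big|\psi(h(i),h(j))-\kappa(X_i,X_j)\big|\le\epsilon\qquad\text{for all } i\ne j.$$
In both definitions the maps may depend on the whole family. A hashable coefficient is sketchable: send each label to a random bit, and repeat independently.

A law is *noisy* if it has a density with respect to $\mu\otimes\nu$ with values in $[\delta,1/\delta]$, for some $\delta>0$. For given marginals, the noisy laws are weakly dense. A coefficient is *regular* if every law $C$ is the weak limit of *some* sequence of noisy laws with the same marginals along which $\kappa$ tends to $\kappa(C)$. In particular, every coefficient that is weakly continuous for fixed marginals is regular.

**Our Contributions.** Our main result, Theorem 4, is that the two known constructions suffice. We define *sample-and-project schemes*, which see a variable only through its marginal, its values in randomly sampled rows, and Gaussian projections of tensor products of its transforms. Every hashable coefficient equals the collision probability of one such scheme on all noisy laws. No continuity or measurability is assumed, and the equality is exact. Consequently, **a regular coefficient is hashable if and only if it is the collision probability of a sample-and-project scheme.** For coefficients that are not regular, neither bound on the density can be dropped.

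Our second result, Theorem 6, is that a regular rank coefficient is sketchable if and only if it is weakly continuous. This gives a computational meaning to the continuity axiom of Schweizer and Wolff (1981).

We then apply these results. Among continuous functions that fix 1, Spearman's coefficient and the cosine similarity have the same hashable transforms, and we describe all of them. The usual symmetrizations of $\xi$ are not sketchable, even after any transformation that is non-constant on $[0,1)$. On jointly normal variables, by contrast, $(2+\xi)/3$ has an LSH, so $1-\xi$ satisfies the triangle inequality there.

**Related Work.** Chierichetti and Kumar (2015) characterized the transformations that preserve the existence of an LSH. Deciding whether a given finite similarity has an LSH is NP-hard (Chierichetti et al., 2014), and Chierichetti et al. (2019) measured how far particular similarities are from having one. Berman and Blaschko (2018) note that the characterization of such similarities is incomplete. We obtain one for regular coefficients by using the fact that a coefficient depends only on the joint law.

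Our proof builds on the theory of polynomials in independent variables. Analyzing an LSH on correlated random inputs is the approach of O'Donnell et al. (2014). The separation of influential coordinates from a Gaussian remainder is due to Mossel et al. (2010). The decomposition of polynomials into nearly Gaussian pieces is due to De and Servedio (2014).

The closest results are the following. De et al. (2018) and Ghazi et al. (2018) approximate labelings of correlated samples by labelings of boundedly many samples, for a given source and a given number of labels. Herry et al. (2024) show that limits in law of bounded-degree polynomials in i.i.d. variables are polynomials in those variables and in extra Gaussians. We need an exact limit that is valid for all joint laws at once, with no bound on the number of labels. This requires identifying the extra Gaussians as projections of the variable itself. The statement is in the spirit of the representation theorems of Kallenberg (2005) and, for unitary representations, Neretin (1992).

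Regarding sketches, Hoppen et al. (2011) related the continuity of a permutation parameter to its estimation from small random subpermutations; Theorem 6 allows arbitrary sketches. The weak discontinuity of $\xi$ is discussed by Bücher and Dette (2024) and Ansari and Fuchs (2025).

**Notation.** Let $\mathcal P_q$ be the partition of $\mathbb R$ into the dyadic intervals of length $2^{-q}$ in $[-q,q)$ and the two remaining rays. For $\mu\in\mathcal M$, fix an orthonormal basis $(e_b)_{b\in A_\mu}$ of the mean-zero functions in $L^2(\mu)$. We choose it so that $A_\mu$ is the union of increasing finite sets $A_{\mu,q}$, where $A_{\mu,q}$ indexes a basis of the mean-zero functions that are constant on the cells of $\mathcal P_q$. In particular, each $e_b$ is bounded. For $(X,Y)\sim C$, $\alpha\in A_\mu^k$ and $\beta\in A_\nu^k$, put
$$t_{bb'}=\mathrm E[e_b(X)e_{b'}(Y)],\qquad t_{\alpha\beta}=\prod_{r=1}^k t_{\alpha_r\beta_r}.$$
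For fixed marginals, $t_{bb'}$ is weakly continuous in $C$, since $e_b$ and $e_{b'}$ are $L^2$ limits of bounded continuous functions.

A *step law of level $q$* is a noisy law whose density is constant on products of cells of $\mathcal P_q$. Fix a countable set $\mathcal D$ of step laws that contains a dense subset of those of each level and each pair of marginals. By martingale convergence, a law with density in $[\delta,1/\delta]$ is an $L^1$ limit of laws in $\mathcal D$ with the same marginals and with densities in $[\delta/2,2/\delta]$. We write $(x,y)\sim C^n$ when $(x_1,y_1),\dots,(x_n,y_n)$ are independent with law $C$.

**Organization.** Section 2 derives the main theorem from a lemma on limits of hash functions, which is proved in Section 3. Section 4 treats sketches, Section 5 gives the applications, and Section 6 lists open questions.

## 2 Hashable Case

In this section we define sample-and-project schemes and show that, on noisy laws, they account for every hashable coefficient.

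Let the variables be defined on $(\Omega,P)$; for a table, $\Omega$ is the set of rows. Draw independent rows $\omega_1,\omega_2,\dots$ from $P$. Independently, for $k,j\ge1$, draw independent white noises $W_{k,j}$ on $\Omega^k$. These are centered Gaussian processes indexed by $L^2(P^k)$ whose covariance is the inner product. For $X\sim\mu$ and $\alpha\in A_\mu^k$, define the projection
$$G_{k,j,\alpha}(X)=W_{k,j}\big(e_{\alpha_1}(X)\otimes\cdots\otimes e_{\alpha_k}(X)\big).$$
The *signature* of $X$ is
$$S(X)=\big((X(\omega_i))_{i\ge 1},\ (G_{k,j,\alpha}(X))_{k,j,\alpha}\big).$$
Its distribution $\gamma_\mu$ is a product of copies of $\mu$ and of $N(0,1)$. The joint distribution of $S(X)$ and $S(Y)$ depends only on $C$. Indeed, the pairs $(X(\omega_i),Y(\omega_i))$ are independent with law $C$, and the projections are jointly Gaussian and independent of the rows. The covariance of $G_{k,j,\alpha}(X)$ and $G_{k',j',\beta}(Y)$ is $t_{\alpha\beta}$ if $(k,j)=(k',j')$, and 0 otherwise.

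A *rule* $f$ consists of measurable functions $f_{\mu,\ell}\ge0$ of the signature, for $\mu\in\mathcal M$ and $\ell\in\mathbb N$, with $\sum_\ell f_{\mu,\ell}\le1$. Given the signatures, each variable $X\sim\mu$ independently receives label $\ell$ with probability $f_{\mu,\ell}(S(X))$. With the remaining probability it receives a label of its own. The collision probability is
$$\kappa_f(X,Y)=\sum_\ell \mathrm E\big[f_{\mu,\ell}(S(X))\,f_{\nu,\ell}(S(Y))\big]. \tag{2}$$
The rules form a closed subset of $\prod_\mu L^2(\gamma_\mu;\ell^2)$, hence a Polish space, and $\kappa_f(C)$ is continuous in $f$. A *sample-and-project scheme* is a random rule, drawn independently of the rows and noises. Its collision probability is $\mathrm E_f\,\kappa_f$.

Polynomials in the variables $e_b(X(\omega_i))$ and $G_{k,j,\alpha}(X)$ are dense in $L^2(\gamma_\mu)$. So, for fixed marginals, $\kappa_f$ is a uniform limit of polynomials in the $t_{bb'}$. Therefore $\kappa_f$ and $\mathrm E_f\,\kappa_f$ are weakly continuous for fixed marginals.

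The main step is the following.

**Lemma 1.** *For each $m$, let $h_{m,\mu}:\mathbb R^{n_m}\to[L_m]$, $\mu\in\mathcal M$, be measurable maps. Suppose that*
$$z(C)=\lim_{m\to\infty}\ \Pr_{(x,y)\sim C^{n_m}}\big[h_{m,\mu}(x)=h_{m,\nu}(y)\big]$$
*exists for every $C\in\mathcal D$. Then there is a rule $f$ with $\kappa_f(C)=z(C)$ for every $C\in\mathcal D$.*

Informally, only the low-degree part of a labeling survives noise. That part is built from individual rows and from polynomials spread over many rows. The spread polynomials become Gaussian in the limit, and their correlations are those of projections.

Two further lemmas connect a coefficient to labelings of samples.

**Lemma 2.** *Let $\kappa$ be sketchable and $\delta\in(0,1)$. On the laws with given marginals and with density in $[\delta,1/\delta]$, the coefficient $\kappa$ is uniformly continuous for the $L^1$ distance between densities.*

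**Lemma 3.** *Let $\kappa$ be sketchable. There are integers $n_m$, families $\mathcal V_m$, and measurable maps $V_{m,\mu}:\mathbb R^{n_m}\to\mathcal V_m$ such that the following holds for every $C\in\mathcal D$ and $(x,y)\sim C^{n_m}$. With probability tending to 1, $V_{m,\mu}(x)$ and $V_{m,\nu}(y)$ are distinct members of $\mathcal V_m$. Moreover, $\kappa(V_{m,\mu}(x),V_{m,\nu}(y))\to\kappa(C)$ in probability.*

We first derive the main theorem from these lemmas.

**Theorem 4.** *For every hashable coefficient $\kappa$ there is a sample-and-project scheme such that $\kappa(C)=\mathrm E_f\,\kappa_f(C)$ for every noisy law $C$. If $\kappa$ is regular, the equality holds for every law. Conversely, the collision probability of any sample-and-project scheme is a regular hashable coefficient.*

*Proof.* The converse follows from the construction and from weak continuity.

Let $\kappa$ be hashable, and take a random hash for each family $\mathcal V_m$ of Lemma 3. We may assume that its labels lie in $[\,|\mathcal V_m|\,]$, so that it has finitely many outcomes. Each outcome $h$ gives labelings $h\circ V_{m,\mu}$, and hence a point of $[0,1]^{\mathcal D}$ whose $C$-coordinate is their collision probability under $C^{n_m}$. Let $\lambda_m$ be the distribution of this point. By Lemma 3, $\int z(C)\,d\lambda_m(z)\to\kappa(C)$ for each $C\in\mathcal D$.

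The space $[0,1]^{\mathcal D}$ is compact and metrizable, so we may pass to a subsequence along which $\lambda_m$ converges weakly to some $\lambda$. Each point of the support of $\lambda$ is a limit of points $z_m$ in the support of $\lambda_m$. By Lemma 1, it lies in the image of the continuous map $f\mapsto(\kappa_f(C))_{C\in\mathcal D}$.

A continuous map between Polish spaces has a universally measurable right inverse on its image (Kechris, 1995, Theorems 18.1 and 21.10). Pushing $\lambda$ through such an inverse gives a random rule with $\mathrm E_f\,\kappa_f=\kappa$ on $\mathcal D$. The equality extends to noisy laws by Lemma 2 and the weak continuity of $\mathrm E_f\,\kappa_f$. If $\kappa$ is regular, the same weak continuity extends it to all laws. □

Both density bounds are needed, already for rank coefficients.

- Let $\kappa(X,Y)=1$ if the events $\{X\le1/2\}$ and $\{Y\le1/2\}$ agree almost surely, and let it be 0 otherwise. This is the indicator of an equivalence relation, so it is hashable. It equals 1 at a copula with density at most 2.
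- Let $\kappa$ be the limit, along a free ultrafilter, of the Jaccard coefficients of $\{X\le1/j\}$ and $\{Y\le1/j\}$. It is hashable because the set of distributions on partitions of $[p]$ is compact. It is positive at the average of the independence copula and a Clayton copula, whose density is at least $1/2$.

Both coefficients vanish on noisy laws. A scheme that agrees with either of them there has collision probability 0 everywhere, by weak continuity.

We now prove Lemmas 2 and 3. If $\kappa$ is sketchable with parameters $\epsilon$ and $s$, then every family has vectors $u_i,v_j$ in a Hilbert space with
$$\|u_i\|=1,\qquad \|v_j\|\le\sqrt s,\qquad |\langle u_i,v_j\rangle-\kappa(X_i,X_j)|\le\epsilon\quad(i\neq j). \tag{3}$$
Indeed, take the random vectors $u_i=\mathbf 1_{\{h(i)\}}$ and $v_j=\psi(\cdot,h(j))$ in $\mathbb R^s$, with the expected inner product. The next proof embeds the indexing problem of communication complexity into a family.

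*Proof of Lemma 2.* Identify laws with their densities, and fix $\epsilon$ and $s$. Call a function $\Delta(x,y)$ *centered* if its integral over either variable vanishes. Suppose that $\Delta$ is centered, $|\Delta|\le\theta$, and $\int|\Delta(x,y)|\,d\mu(x)\le\eta$ for all $y$, where $\theta,\eta>0$. We claim that if $M\ge1$ is an integer and the density $c$ satisfies $c\ge\theta+M\eta$, then
$$|\kappa(c+\Delta)-\kappa(c)|\le2\epsilon+2\sqrt{s/M}. \tag{4}$$

Let $\Delta^\pm$ be the positive and negative parts of $\Delta$, and let $w(y)=\int\Delta^+d\mu=\int\Delta^-d\mu$. The functions $c_\pm=(\Delta^\pm+\eta-w(y))/\eta$ are probability densities. They have second marginal $\nu$ and a common first marginal. So there are variables $X',Y_+,Y_-$ with $(X',Y_\pm)\sim c_\pm$. Let $X''\sim\mu$ be independent of them. The function $R=c-\eta c_--(M-1)\eta$ is nonnegative and has integral $1-M\eta$.

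Form a probability space out of $M$ blocks of probability $\eta$, each carrying a copy of $(X',X'',Y_+,Y_-)$, and a final block carrying a pair with density proportional to $R$. For $i\in[M]$, let $X_i$ equal $X'$ on block $i$ and $X''$ on the other $M-1$ blocks. For $\zeta\in\{\pm1\}^M$, let $Y_\zeta$ equal $Y_{\zeta_j}$ on block $j$. On the final block, let every $(X_i,Y_\zeta)$ be the given pair.

Then $(X_i,Y_\zeta)$ has density $c$ if $\zeta_i=-1$, and $c+\Delta$ if $\zeta_i=1$. For uniformly random $i$ and $\zeta$, (3) gives
$$\tfrac12|\kappa(c+\Delta)-\kappa(c)|=\big|\mathrm E[\zeta_i\,\kappa(X_i,Y_\zeta)]\big|\le\epsilon+\sqrt s\ \mathrm E\Big\|\frac1M\sum_i\zeta_iu_i\Big\|\le\epsilon+\sqrt{s/M}.$$
This proves (4). The same argument works with the two variables interchanged.

Now let $c,c'$ have values in $[\delta,1/\delta]$, with $\|c'-c\|_1\le\eta^2$ and $\eta\le\delta/4$. Put $N=\lceil8/\delta^2\rceil$ and $\Delta=(c'-c)/N$, so that $|\Delta|\le\delta/8$. The set $B=\{y:\int|\Delta|\,d\mu>\eta\}$ has $\nu(B)\le\eta$. Define
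$$r(x)=\int_B\Delta\,d\nu,\qquad \Delta_1=\Delta\mathbf 1_{\{y\notin B\}}+r(x),\qquad \Delta_2=\Delta\mathbf 1_{\{y\in B\}}-r(x).$$
Both $\Delta_1$ and $\Delta_2$ are centered and bounded by $\delta/4$. Also $\int|\Delta_1|\,d\mu\le2\eta$ and $\int|\Delta_2|\,d\nu\le2\eta$.

Adding $\Delta_1$ and $\Delta_2$ alternately leads from $c$ to $c'$ in $2N$ steps, through densities that are at least $3\delta/4$. Apply (4) to each step with $\theta=\delta/4$, with $2\eta$ in place of $\eta$, and with $M=\lfloor\delta/(4\eta)\rfloor$. We obtain
$$|\kappa(c')-\kappa(c)|\le4N\big(\epsilon+\sqrt{s/M}\big).$$
Since $N$ depends only on $\delta$, this is small if we choose first $\epsilon$ and then $\eta$ small. □

*Proof of Lemma 3.* Fix $m$ and $n$, and let $I$ be uniform on $[n]$. The family has one member for each $\mu\in\{\mu_1,\dots,\mu_m\}$ and each word $w\in(\mathcal P_m)^n$. To define it, couple the random cell $w_I$ with a random cell $K$ satisfying $\Pr[K=A]=\mu(A)$, so that $\Pr[K\ne w_I]$ is the total variation distance between their distributions. Then draw the variable from $\mu$ conditioned on $K$. It has distribution exactly $\mu$. Make the members conditionally independent given $I$.

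Let $V_{m,\mu}(x)$ be the member indexed by $\mu$ and by the word of cells containing $x_1,\dots,x_n$. For the remaining $\mu$, let $V_{m,\mu}$ be constant.

Fix $C\in\mathcal D$. Suppose that $m$ is at least its level, that its marginals are among the first $m$, and that each of them charges two cells of $\mathcal P_m$. As $n\to\infty$, the two members are almost surely eventually distinct, since $C$ has a positive density. Their joint density is then constant on products of cells. Its cell probabilities differ from the empirical frequencies of $(x,y)$ by at most the sum of the two total variation distances above.

By the law of large numbers, this density converges uniformly to that of $C$, almost surely. By Lemma 2, the coefficient converges to $\kappa(C)$. Finally, choose $n_m$ so that, for each of the first $m$ laws of $\mathcal D$ satisfying the conditions above, the members are distinct and the error is at most $1/m$ with probability at least $1-1/m$. □

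## 3 Limits of Hash Functions

In this section we prove Lemma 1. We begin with the orthogonal expansion of a function of a sample.

For a tensor $a\in\ell^2([n]^k)$ and $\alpha\in A_\mu^k$, let
$$Q(a,\alpha)(x)=\sum_{i_1,\dots,i_k\text{ distinct}}a(i_1,\dots,i_k)\prod_{r=1}^k e_{\alpha_r}(x_{i_r}).$$
Note that $\|Q(a,\alpha)\|_2\le\sqrt{k!}\,\|a\|$. Every $u\in L^2(\mu^n)$ has a unique orthogonal expansion $u=\sum_{k\ge0}\sum_{\alpha\in A_\mu^k}Q(\hat u_\alpha,\alpha)$ in which each $\hat u_\alpha$ is supported on increasing tuples. We call $k$ the degree of a term. Let $\Pi_{D,q}$ be the projection onto the terms of degree at most $D$ whose indices lie in $A_{\mu,q}$.

Let $C$ be a step law of level $q$ with density at least $\delta$. Then $(t_{bb'})$ is supported on $A_{\mu,q}\times A_{\nu,q}$, and
$$\mathrm E[u(x)v(y)]=\sum_k\sum_{\alpha,\beta}t_{\alpha\beta}\langle\hat u_\alpha,\hat v_\beta\rangle. \tag{5}$$
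The matrix $(t_{bb'})$ has operator norm at most $1-\delta$, because $C$ is a mixture of laws that gives weight $\delta$ to $\mu\otimes\nu$. Hence
$$\big|\mathrm E[u(x)v(y)]-\mathrm E[\Pi_{D,q}u(x)\,\Pi_{D,q}v(y)]\big|\le(1-\delta)^D\|u\|_2\|v\|_2. \tag{6}$$
These formulas also hold for functions with values in a Hilbert space.

Call a tensor *off-diagonal* if it vanishes whenever two indices agree. Let a permutation $\sigma$ of $[k]$ act on the axes of $a$ and on the entries of $\alpha$ in the same way, so that $Q(\sigma a,\sigma\alpha)=Q(a,\alpha)$. For any law $C$ and off-diagonal tensors of the same order,
$$\mathrm E[Q(a,\alpha)(x)\,Q(a',\beta)(y)]=\sum_\sigma\langle a,\sigma a'\rangle\,t_{\alpha,\sigma\beta}. \tag{7}$$
For different orders the expectation is 0.

If $k=1$, put $\|a\|_{\rm op}=\max_i|a(i)|$. If $k\ge2$, let $\|a\|_{\rm op}$ be the largest operator norm of a matrix obtained by splitting the axes of $a$ into two nonempty sets. In either case, fixing one index leaves a slice of norm at most $\|a\|_{\rm op}$.

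The next lemma is a moment form of the central limit theorem for multilinear forms (de Jong, 1990). We include a proof of the version that we need.

**Lemma 5.** *Let $C$ be any law and $(x,y)\sim C^n$. For $v\in[N]$, let $Q_v$ be $Q(a_v,\alpha_v)$ evaluated at $x$ or at $y$, where $a_v$ is off-diagonal, has positive order, and satisfies $\|a_v\|\le1$. Then*
$$\Big|\mathrm E\prod_vQ_v-\sum_{\text{pairings of }[N]}\ \prod_{\{v,w\}}\mathrm E[Q_vQ_w]\Big|\le K\max_v\|a_v\|_{\rm op},$$
*where $K$ depends only on $N$ and on the functions $e_b$ involved. In particular, all moments are bounded uniformly in $n$.*

*Proof.* Call an axis of one of the tensors a *slot*. Expand the product, and write the expectation of each monomial as a sum, over partitions $\pi$ of the slots, of products of joint cumulants. By independence of the rows, the cumulant of a block vanishes unless all its indices agree, and then it does not depend on the common index. Thus $\mathrm E\prod_vQ_v=\sum_\pi c_\pi T_\pi$. Here the $c_\pi$ are bounded, and $T_\pi$ is the sum of $\prod_va_v$ over all assignments of one index to each block.

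We may discard partitions with a singleton, since each $e_b$ has mean zero. We may also discard those in which a block contains two slots of one tensor. Now every index occurs in at least two tensors. Summing out the indices one at a time by the Cauchy–Schwarz inequality bounds such a sum by the product of the norms of the tensors.

Suppose that some block has three or more slots, and sum its index last. At that stage, the tensors containing it have been replaced by the norms of their slices. Bounding one of these by $\|a_v\|_{\rm op}$ gives $|T_\pi|\le\|a_v\|_{\rm op}$.

Suppose next that all blocks are pairs, and that $a_v$ shares some but not all of its indices with $a_w$. Summing over the shared indices produces a single tensor of norm at most $\|a_v\|_{\rm op}\|a_w\|$. Again $|T_\pi|\le\|a_v\|_{\rm op}$.

Each remaining partition matches the tensors in pairs along all their axes. These partitions contribute exactly the sum over pairings. □

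*Proof of Lemma 1.* For each $m$, order the labels so that $\sum_r2^{-r}\Pr_{x\sim\mu_r^{n_m}}[h_{m,\mu_r}(x)=\ell]$ is nonincreasing in $\ell$. Let $u_{m,\mu,\ell}$ be the indicator of $\{h_{m,\mu}=\ell\}$. Then
$$\mathrm E\,u_{m,\mu_r,\ell}\le2^r/\ell. \tag{8}$$

Fix a free ultrafilter on $\mathbb N$, and write $\operatorname{Lim}$ for limits along it. The *ultraproduct* of Hilbert spaces $H_m$ is the Hilbert space of bounded sequences $[w_m]$, with inner product $\operatorname{Lim}\langle w_m,w'_m\rangle$, modulo sequences of norm 0. Let $\mathbb T_k$ be the ultraproduct of the spaces $\ell^2([n_m]^k)$, and let $\mathbb L_\mu$ be that of the spaces $L^2(\mu^{n_m})$. The maps $Q$ and $\Pi_{D,q}$ act on these termwise. Put $u_{\mu,\ell}=[u_{m,\mu,\ell}]$.

*Step 1: decomposing the tensors.* An *atom* is an element of $\mathbb T_1$ represented by unit coordinate vectors. An element $[a_m]\in\mathbb T_k$ is *flat* if $\operatorname{Lim}\|a_m\|_{\rm op}=0$. Given a partition of $[k]$ and a tensor on the axes of each block, we can form their tensor product, whose norm is the product of their norms.

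We claim that products of atoms and flat elements span a dense subspace of $\mathbb T_k$. For $k=1$, an element orthogonal to all atoms is flat: test it against the coordinate of its largest entry. For $k\ge2$, an element orthogonal to all products of two factors is flat: test it against the top singular vectors of each splitting. The claim follows by induction on $k$.

The functions $u_{\mu,\ell}$ have countably many coefficient tensors. So there are countable sets $\mathcal A$ of atoms and $\mathcal B$ of flat elements such that every term of positive degree of every $u_{\mu,\ell}$ is a limit of linear combinations of terms $Q(a,\alpha)$, with $a$ a product of elements of $\mathcal A\cup\mathcal B$.

Since $Q$ ignores diagonal entries, we may replace the elements of $\mathcal B$ by their off-diagonal parts. These are still flat. Indeed, the restriction of $a$ to $\{i_r=i_{r'}\}$ is the average of $a(i)\zeta_{i_r}\zeta_{i_{r'}}$ over random signs $\zeta$, so removing it at most doubles $\|a\|_{\rm op}$. We also close $\mathcal B$ under permutations of the axes.

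*Step 2: the limit model.* Enumerate $\mathcal A$, and let $\iota_m(i)$ be the coordinate representing its $i$th atom. Distinct atoms have distinct coordinates for a set of $m$ in the ultrafilter. For each $k$, fix a linear isometry $a\mapsto(a^j)_{j\ge1}$ from the closed span of $\mathcal B\cap\mathbb T_k$ into $\ell^2$. We define two kinds of *basic statistics*, each with a sample version and a limit version:
$$e_b(x_{\iota_m(i)})\ \longleftrightarrow\ e_b(X(\omega_i)),$$
$$Q(a_m,\alpha)(x)\ \longleftrightarrow\ \frac1{\sqrt{k!}}\sum_\sigma\sum_j(\sigma a)^j\,G_{k,j,\sigma\alpha}(X)\qquad(a\in\mathcal B\cap\mathbb T_k).$$

Under any law $C$, the joint moments of finitely many basic statistics of $x$ and $y$ converge along the ultrafilter to those of their limit versions. To see this, delete from the flat tensors all entries involving one of the finitely many rows $\iota_m(i)$ in use. This changes them by null sequences, so by Lemma 5 it does not change the limits of the moments. The two kinds of statistics are now independent, and the first kind has the required distribution. By Lemma 5, the second kind has Gaussian limiting moments, with covariances (7). The limit versions have the same covariances, since
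$$\frac1{k!}\sum_{\sigma,\sigma'}\langle\sigma a,\sigma'a'\rangle\,t_{\sigma\alpha,\sigma'\beta}=\sum_\sigma\langle a,\sigma a'\rangle\,t_{\alpha,\sigma\beta}.$$
Covariances between two statistics of $x$, or two of $y$, are the case in which $t$ is the identity.

For a polynomial $F$ in the basic statistics, write $F_m$ and $F^*$ for its two versions. We have shown that, for every law $C$,
$$\operatorname{Lim}\mathrm E[F_m(x)F'_m(y)]=\mathrm E[F^*(S(X))\,F'^*(S(Y))]. \tag{9}$$
Let $\mathcal S_\mu$ be the $\sigma$-algebra generated by the limit versions. These are bounded or Gaussian, so polynomials in them are dense in $L^2(\mathcal S_\mu)$. Taking $Y=X$ in (9) shows that $F^*\mapsto[F_m]$ extends to an isometry $J:L^2(\mathcal S_\mu)\to\mathbb L_\mu$ with $J1=1$. Identity (9) extends by continuity to all pairs $Jg,Jg'$.

*Step 3: the range of $J$ contains every $\Pi_{D,q}u_{\mu,\ell}$.* For $\rho\in[0,1]$, consider the law in which $Y=X$ with probability $\rho$, and $Y$ is an independent copy of $X$ otherwise. Let $U_\rho$ be the corresponding conditional expectation operator on $\mathbb L_\mu$. It multiplies the terms of degree $k$ by $\rho^k$.

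Let $\tilde U_\rho$ be the conditional expectation operator on $L^2(\gamma_\mu)$ for the same law. It resamples each row with probability $1-\rho$, replaces each projection $G$ of order $k$ by $\rho^kG+\sqrt{1-\rho^{2k}}\,G'$ with $G'$ an independent copy, and averages. So it maps polynomials in the limit versions to such polynomials, and it preserves $L^2(\mathcal S_\mu)$.

Both operators are self-adjoint, and squaring either one replaces $\rho$ by $\rho^2$. By (9), $\langle U_\rho Jg,Jg'\rangle=\langle\tilde U_\rho g,g'\rangle$. Therefore
$$\|U_\rho Jg-J\tilde U_\rho g\|^2=\langle\tilde U_{\rho^2}g,g\rangle-2\|\tilde U_\rho g\|^2+\|\tilde U_\rho g\|^2=0.$$
Thus $U_\rho$ preserves the range of $J$.

Let $a\in\mathbb T_k$ be the product of elements $a_B\in\mathcal A\cup\mathcal B$ over the blocks $B$ of a partition of $[k]$. Then $F=\prod_BQ(a_B,\alpha|_B)$ is a product of basic statistics. It equals $Q(a,\alpha)$ plus a sum of monomials that each involve fewer than $k$ rows. So $U_\rho[F_m]$ is a polynomial in $\rho$ whose coefficient of $\rho^k$ is $Q(a,\alpha)$. This polynomial takes its values in the range of $J$, so its coefficients lie there too. The range is closed, and Step 1 completes this step.

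*Step 4: the rule.* Define $f_{\mu,\ell}$ by requiring $Jf_{\mu,\ell}$ to be the orthogonal projection of $u_{\mu,\ell}$ onto the range of $J$.

Let $\mathbb L^\circ_\mu$ be the closure of the union of the ranges of the $\Pi_{D,q}$. It contains the range of $J$, since each $[F_m]$ has bounded degree and level. The projection of $u_{\mu,\ell}$ onto $\mathbb L_\mu^\circ$ is the limit of $\Pi_{D,q}u_{\mu,\ell}$ as $D,q\to\infty$. By Step 3 it lies in the range of $J$, so it equals $Jf_{\mu,\ell}$. Hence $\Pi_{D,q}Jf_{\mu,\ell}=\Pi_{D,q}u_{\mu,\ell}$ for all $D$ and $q$. Letting $D\to\infty$ in (6) and using (9), we get, for $C\in\mathcal D$,
$$\operatorname{Lim}\mathrm E[u_{m,\mu,\ell}(x)\,u_{m,\nu,\ell}(y)]=\mathrm E[f_{\mu,\ell}(S(X))\,f_{\nu,\ell}(S(Y))]. \tag{10}$$

We check that $f$ is a rule. The joint distribution of finitely many limit versions is determined by its moments, so the sample versions converge to it in distribution. Since the fourth moments of $F_m$ are bounded, the negative parts satisfy $\operatorname{Lim}\|F_m^-\|_2=\|(F^*)^-\|_2$.

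Let $g\ge0$ belong to $L^2(\mathcal S_\mu)$, and let $w=[w_m]$ with $0\le w_m\le1$. Choosing $F$ with $\|F^*-g\|_2\le\epsilon$ gives
$$\langle w,Jg\rangle\ge-\operatorname{Lim}\|F_m^-\|_2-\epsilon\ge-2\epsilon.$$
So $\langle w,Jg\rangle\ge0$. Taking $w=u_{\mu,\ell}$ shows that $f_{\mu,\ell}\ge0$. Taking $w=1-\sum_{\ell\le L}u_{\mu,\ell}$ shows that $\sum_{\ell\le L}f_{\mu,\ell}\le1$ for every $L$.

*Step 5: small labels.* It remains to justify summing (10) over $\ell$. Let $C\in\mathcal D$ have level $q$ and density at least $\delta$. By Lemma 5, $\|\Pi_{D,q}u\|_4\le K\|\Pi_{D,q}u\|_2$, with $K$ independent of $n$. For an indicator $u$, Hölder's inequality gives
$$\|\Pi_{D,q}u\|_2^2=\langle u,\Pi_{D,q}u\rangle\le K(\mathrm Eu)^{3/4}\|\Pi_{D,q}u\|_2.$$
So $\|\Pi_{D,q}u\|_2\le K(\mathrm Eu)^{1/4}\|u\|_2$. Also $\sum_\ell\|u_{m,\mu,\ell}\|_2\|u_{m,\nu,\ell}\|_2\le1$. Combining these with (6) and (8),
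$$\sum_{\ell>L}\mathrm E[u_{m,\mu,\ell}(x)\,u_{m,\nu,\ell}(y)]\le K'L^{-1/2}+(1-\delta)^D,$$
where $K'$ depends only on $D,q,\mu,\nu$. Choosing $D$ and then $L$ large makes this small uniformly in $m$. Summing (10) now gives $z(C)=\kappa_f(C)$. □

## 4 Sketchable Case

A coefficient without an LSH may still have short sketches. In this section we determine when this happens for regular rank coefficients.

**Theorem 6.** *Every sketchable rank coefficient agrees on noisy copulas with a weakly continuous rank coefficient. Conversely, every weakly continuous rank coefficient is sketchable. In particular, a regular rank coefficient is sketchable if and only if it is weakly continuous.*

*Proof.* Let $\kappa$ be sketchable, and fix $\epsilon$ and $s$. Apply (3) to the families of Lemma 3. This gives Hilbert-valued functions $u_m(x)$ and $v_m(y)$, of norms at most 1 and $\sqrt s$, with
$$\limsup_m\big|\mathrm E\langle u_m(x),v_m(y)\rangle-\kappa(C)\big|\le\epsilon\qquad(C\in\mathcal D).$$
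Let $\hat u_\alpha$ and $\hat v_\beta$ be the classes of their coefficient tensors in the corresponding ultraproducts. Then $\sum_{k,\alpha}\|\hat u_\alpha\|^2\le1$ and $\sum_{k,\beta}\|\hat v_\beta\|^2\le s$. For any copula $C$, define
$$\Lambda_\epsilon(C)=\sum_{k\ge0}\ \mathrm E_{(x,y)\sim C^k}\Big\langle\sum_\alpha\hat u_\alpha\prod_re_{\alpha_r}(x_r),\ \sum_\beta\hat v_\beta\prod_re_{\beta_r}(y_r)\Big\rangle.$$
By the Cauchy–Schwarz inequality, $\Lambda_\epsilon$ is the uniform limit of its finite truncations. These are polynomials in the $t_{bb'}$, so $\Lambda_\epsilon$ is weakly continuous.

By (5) and (6), $\Lambda_\epsilon(C)=\operatorname{Lim}\mathrm E\langle u_m(x),v_m(y)\rangle$ for $C\in\mathcal D$. So $|\Lambda_\epsilon-\kappa|\le\epsilon$ on $\mathcal D$ and, by Lemma 2, on all noisy copulas. These are weakly dense, so $|\Lambda_\epsilon-\Lambda_{\epsilon'}|\le\epsilon+\epsilon'$ everywhere. The uniform limit as $\epsilon\to0$ is the required coefficient. If $\kappa$ is regular, it equals this limit on all copulas.

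Conversely, let $\kappa$ be weakly continuous. By Tietze's theorem, it extends to a continuous $[-1,1]$-valued function on the compact space of distributions on $[0,1]^2$. Sketch each variable by its values in $n$ shared random rows, rounded to multiples of $1/n$. Decode by evaluating the extension at the empirical distribution of the pairs. This distribution converges weakly to $C$ in probability, uniformly in $C$. Uniform continuity of the extension finishes the proof. □

## 5 Implications

In this section we apply the two theorems. We start with the usual requirement that a coefficient vanish under independence.

**Corollary 7.** *If $\kappa$ is hashable and $\kappa(\mu\otimes\mu)=0$, then $\kappa$ vanishes on every noisy law with first marginal $\mu$.*

*Proof.* Independent variables have independent signatures. By Theorem 4 and (2), $0=\mathrm E_f\sum_\ell(\int f_{\mu,\ell}\,d\gamma_\mu)^2$. So almost surely $f_{\mu,\ell}=0$ for all $\ell$. □

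Next let $\rho_S$ be Spearman's coefficient. In high dimension, not every correlation matrix is a matrix of Spearman coefficients (Wang et al., 2019). One might therefore expect $\rho_S$ to have more hashable transforms than the cosine similarity. The next result shows that it does not.

**Theorem 8.** *Let $g:[-1,1]\to[0,1]$ be continuous, with $g(1)=1$. The following are equivalent.*

*(i) The rank coefficient $g(\rho_S)$ is hashable.*

*(ii) The similarity $g(\langle u,v\rangle)$ has an LSH on every finite set of unit vectors.*

*(iii) There is a random labeling function that, applied to countably many independent Gaussian projections of each of $u,u^{\otimes2},u^{\otimes3},\dots$, has collision probability $g(\langle u,v\rangle)$ for all unit vectors $u,v$.*

*Moreover, every sample-and-project scheme for $g(\rho_S)$ almost surely ignores the rows.*

*Proof.* Clearly (iii) implies (ii). Since $\rho_S$ is the inner product of the unit vectors $\sqrt{12}(X-\frac12)$ and $\sqrt{12}(Y-\frac12)$, (ii) implies (i).

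Assume (i). By Theorem 4, $g(\rho_S)=\mathrm E_f\,\kappa_f$ on all copulas for some scheme; take any such scheme. Setting $Y=X$ shows that almost surely each $f_\ell$ is $\{0,1\}$-valued and $\sum_\ell f_\ell=1$.

A change of orthonormal basis does not change the $\sigma$-algebra generated by the signature, up to null sets. So we may take $e_1,e_2,\dots$ to be the normalized Legendre polynomials, for which $t_{11}=\rho_S$. Expand $f_\ell$ in the orthonormal basis of products $H$ of Legendre polynomials in the rows and Hermite polynomials in the projections. Let $w_H=\mathrm E_f\sum_\ell\langle f_\ell,H\rangle^2$.

Consider the copula density $1+\sum_{b\le N}\theta_be_b(x)e_b(y)$ with small $\theta_b\ge0$, and put $\theta_b=0$ for $b>N$. Then (2) becomes
$$g(\theta_1)=\sum_Hw_H\prod_b\theta_b^{d_b(H)}.$$
Here $d_b(H)$ counts the occurrences of the index $b$ in $H$, with each projection counted according to its Hermite degree. The left side does not depend on $\theta_2,\dots,\theta_N$, and $w_H\ge0$. Since $N$ is arbitrary, $w_H=0$ whenever $H$ involves an index $b\ge2$.

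Thus $f_\ell$ is affine in each row when the other coordinates are fixed. Being $\{0,1\}$-valued, it does not depend on that row. So it is a function of the projections $G_{k,j,(1,\dots,1)}$ alone. Their correlation between $X$ and $Y$ is $\rho_S^k$, just as Gaussian projections of $u^{\otimes k}$ and $v^{\otimes k}$ have correlation $\langle u,v\rangle^k$. Since $\rho_S$ takes every value in $[-1,1]$, (iii) follows. □

It follows that projections cannot be omitted from Theorem 4: the coefficient $1-\arccos(\rho_S)/\pi$ is hashable by SimHash, and is not constant.

Rows cannot be omitted either. The label $\mathbf 1_{\{X(\omega_1)\le1/2\}}$ has collision probability $(1+\rho)/2$ under the law of Step 3. In a scheme with this collision probability that used only projections, each $f_\ell$ would have Hermite degree at most 1. Being bounded, it would be constant, a contradiction.

We now return to the Chatterjee coefficient. For continuous $Y$, formula (1) can be written as
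$$\xi(X,Y)=6\Pr[Y\ge Z,\ Y'\ge Z]-2, \tag{11}$$
where $Y'$ is a conditionally independent copy of $Y$ given $X$, and $Z$ is an independent copy of $Y$ (Dette et al., 2013). For uniform $Y$, this equals $1-3\,\mathrm E|Y-Y'|$.

**Corollary 9.** *Let $\kappa$ be a sketchable rank coefficient.*

*(i) If $\kappa(X,Y)=\Phi(\xi(X,Y),\xi(Y,X))$ for some function $\Phi$, then $\Phi(t,t)=\Phi(0,0)$ for all $t\in[0,1)$.*

*(ii) If $\kappa$ is invariant under measure-preserving bijections of $Y$, then it is constant on noisy copulas. This applies to functions of the mutual information or of the maximal correlation.*

*Proof.* For (i), let $A,B$ be uniform on $\{0,\dots,N-1\}$ and $U,U'\sim U(0,1)$, all independent. Put
$$X=\frac AN+\frac{B+U}{N^2},\qquad Y=\frac BN+\frac{A+U'}{N^2}.$$
Given either variable, the other is uniform on an interval of length $N^{-2}$. So both Chatterjee coefficients equal $1-N^{-2}$. By (1), mixing this law, with weight $\lambda$, with the independence copula multiplies both by $\lambda^2$. For large $N$, choose $\lambda<1$ so that they equal $t$. The resulting copulas are noisy. They converge weakly to independence, because the leading digits $A$ and $B$ are independent. Now apply Theorem 6.

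For (ii), let $(X,Y)$ be noisy, and let $Y_N$ be obtained by interchanging the first two base-$N$ digits of $Y$. Then $(X,Y_N)$ is noisy and has the same coefficient. Also $Y_N$ is within $1/N$ of $NY\bmod1$. By the Riemann–Lebesgue lemma, $(X,Y_N)$ converges weakly to independence. Theorem 6 applies again. □

Chierichetti et al. (2025) asked for classes of distributions on which $1-\xi$ does satisfy the triangle inequality. One projection of order two provides such a class. The closed form of $\xi$ for normal laws is known (Fuchs, 2024), but we only need (11).

**Proposition 10.** *On jointly normal variables, $(2+\xi)/3$ is the collision probability of a sample-and-project scheme. Hence $1-\xi$ satisfies the triangle inequality on them.*

*Proof.* Standardize the variables, draw a shared $Z\sim N(0,1)$, and label $X$ by the sign of $W_{2,1}(X\otimes X)-Z$. If $X$ and $Y$ have correlation $\rho$, their projections are standard normal with correlation $\rho^2$. So they are distributed as $(Y,Y')$. By symmetry and (11), the labels agree with probability $2\Pr[Y\ge Z,Y'\ge Z]=(2+\xi)/3$. Thus $1-\xi$ is three times the probability that the labels differ. □

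## 6 Conclusion

For countably many marginals, row sampling and Gaussian projections reproduce every hashable coefficient on noisy laws, and every regular hashable coefficient on all laws. Among regular rank coefficients, the weakly continuous ones are exactly those with constant-size sketches.

Theorem 4 concerns collision probabilities and gives no bound on the cost of a scheme, which may read infinitely many rows and projections. It would be useful to know which coefficients need only finitely many, and whether projections of every order are needed. We also leave open the classification of hashable coefficients that are not regular, on laws that are not noisy. The examples of Section 2 show that it must account for exact common information and for tail dependence.
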